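# The Newsvendor under Changing Demand: Combining Moment and Tail Information Can Make Recovery Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Second Order Belief Maximum Entropy (SOBME) method of Saghafian and Tomlin (2016) lets a repeated newsvendor combine demand observations with bounds on the mean and tail of demand. Its performance guarantee assumes stationary demand, but experiments suggest that it also recovers quickly from changes. We determine how far the guarantee can be extended to changing demand, for compact ambiguity sets that satisfy a regularity condition.

Suppose that demand passes through $m$ cycles of a high and a low season and then settles. A correct lower bound on the mean is reported in each high season, and a correct tail bound in each low season. Under explicit conditions on the two bounds and the final distribution, the expected excess cost over the next $T$ periods is of order $\min\{T,\kappa^m\}$, up to an additive $\log T$. The base $\kappa>1$ is a ratio of two slopes of the ambiguity set's mean–tail frontier. Discarding either kind of bound lowers the cost to $O(m+\log T)$. Among strictly stochastically ordered ambiguity sets, only those made of mixtures of two distributions are immune. For correct bounds with relative margin $\eta$ and finitely many tail thresholds, the worst-case growth factor per change is exactly $1/\eta$. A standard mixing step restores logarithmic cost.

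*Keywords:* data-driven newsvendor; maximum entropy; moment information; tail information; change detection; lower bounds.

## 1. Introduction

Market research changes when demand does. Before a peak season, a sales team may commit to a floor on average sales. In a slow season, it may say that a large order is unlikely. A planning system that accepts such statements should benefit from them while they are true and get over them once they are out of date.

Saghafian and Tomlin (2016) proposed a way to use statements of both kinds. Their method, SOBME, keeps a belief over an ambiguity set of demand distributions. In each period it applies Bayes' rule, and then moves to the nearest belief, in relative entropy, that obeys the current mean and tail bounds. For stationary demand, they state a bound of order $\sqrt{\log T/T}$ on the average excess cost.

They also present adaptation as a strength of the method. In their §6.3.2, SOBME recovers rapidly from one hidden change, and they attribute this to the speed expressed by their guarantee. They suggest passing foreseeable changes to the method as revised moment bounds. Their experiments omit tail bounds, on the view that such bounds would only help.

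We ask what guarantee SOBME can offer after demand has stopped changing. Bayes' rule alone pays at most of order $n$ to undo $n$ periods of obsolete data. One might expect SOBME to do no worse if every bound was correct when it was issued. We show that it can do exponentially worse, and we find the rate.

Under the regularity conditions of §3, our theoretical results are as follows.

- **An exact rate.** Let $\varphi(x)$ be the smallest tail probability among mixtures of the ambiguity set that have mean $x$. Alternate the reports "the mean is at least $L$" and "the tail probability is at most $\varphi(a)$" for $m$ cycles, where $\varphi$ is smooth at $a<L$ and $0<\varphi'(a)<\varphi'(L)$. If the final demand calls for an order outside the range favored by the last report, recovery costs order $\kappa^m$, where $\kappa=\varphi'(L)/\varphi'(a)$ (Theorem 1).
- **The role of combination.** With mean bounds alone, or tail bounds at one threshold alone, the cost is at most linear, provided the bounds hold with a fixed margin (Theorem 2). This leads to a complete classification of strictly stochastically ordered ambiguity sets (Corollary 1).
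- **The best general guarantee.** With correct bounds of relative margin $\eta$, the cost grows exponentially in the number of changes with base at most $1/\eta$. No smaller base holds for all ambiguity sets (Theorem 3).

For managers, the point is that ordinary inputs produce the effect. In §6, demand is normal, and each season comes with a correct mean interval and a correct tail bound. Our lower bound on the recovery cost grows by a factor of about 4.5 per cycle. Without the tail bounds, the cost grows at most linearly.

We discuss earlier work in §2 and set up the model in §3. Section 4 treats seasonal research, and §5 gives the general guarantee. The example and a remedy appear in §6, and §7 concludes. Proofs are in the Appendix.

## 2. Literature Review

Regret in the stationary data-driven newsvendor is well understood; see Besbes and Mouchtaki (2023) and the survey of Chen and Ma (2024). Inventory policies designed for changing demand are studied by Wang and Mersereau (2017), An et al. (2023) and Amiri et al. (2026). Gafni et al. (2026) study the cost of learning under multiple change points. Our lower bounds differ in kind from this work. They concern one updating rule, and the cost is created by that rule's handling of correct information. We know of no earlier bound on SOBME's cost after a change.

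SOBME builds on the information projections of Csiszár (1975) and on Giffin and Caticha (2007). The latter argue that constraints should be imposed one after another when new ones supersede old ones. That is our setting, and we measure how much influence the superseded constraints retain.

Projected exponential weights are also familiar in online learning (Herbster and Warmuth 2001, van der Hoeven et al. 2018). Their analysis protects any comparator that satisfies all the constraints, and our Lemma 1 is an instance of it. It does not protect a comparator that violated earlier constraints, as the final demand distribution may have. The remedy in §6.2 is the fixed-share idea of Herbster and Warmuth (1998).

The closest mathematical work concerns projections onto incompatible constraints. Euclidean projections onto finitely many affine subspaces or polyhedra stay bounded (Meshulam 1996, Bauschke and Tung 2025). For entropic projections with incompatible marginals, Asci and Piccioni (2003), Gietl and Reffel (2013) and Baradat and Ventre (2022) describe the limiting distributions. Recovery depends on a different quantity: how fast the weights of the other distributions go to zero. We find that rate when the projections are interleaved with random data.

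## 3. The Model

A decision maker (DM) pays $h>0$ per unit left over and $p>0$ per unit short. Let $\tau=p/(p+h)$. The ambiguity set is $\{F^\omega:\omega\in\Omega\}$, and distinct indices give distinct distributions. We write $f^\omega$ for the density, $\psi_1(\omega)$ for the mean, $\psi_2(\omega,u)=1-F^\omega(u)$ for the tail, and $q^\omega$ for the $\tau$-quantile. The initial belief is a probability measure $\Pi_1$ on $\Omega$.

**Condition 1 (Regularity).** The set $\Omega$ is a compact subset of a Euclidean space, and:

1. The densities are continuous and positive on a common open interval $\mathcal D$ and vanish elsewhere.
2. $|\log f^\omega(\xi)-\log f^{\omega'}(\xi)|\le\Lambda(\xi)|\omega-\omega'|$ on $\mathcal D$, where $\sup_\omega\mathbb E_\omega\Lambda(D)<\infty$. The mean $\psi_1$ is finite and Lipschitz.
3. For some $c,d>0$, every ball of radius $r\le1$ centered in $\Omega$ has $\Pi_1$-mass at least $cr^d$.

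We assume Condition 1 throughout. It covers normal and exponential families whose mean ranges over a compact positive interval, with a uniform prior. It also covers finite sets with a common support, continuous densities, finite means and integrable log-likelihood ratios.

**Research.** A *report* is a finite, possibly empty, list of bounds $\int v_j\,d\Pi\le c_j$ on the belief. Each $v_j$ is a nonconstant function among $\psi_1$, $-\psi_1$ and $\psi_2(\cdot,u)$, where $u$ ranges over a fixed finite set of thresholds. We assume that each report is strictly satisfied by some member of $\Omega$.

**Definition 1 (Margin).** A report has *margin* $\eta\in(0,1)$ at $\omega$ if, for every $j$,
$$v_j(\omega)\le c_j-\eta\,(\max v_j-\min v_j).$$

**Updating.** Demands are independent, with $D_t\sim F^{\omega_t}$ for a deterministic sequence $\omega_t\in\Omega$. The report of period $t$ is *correct* if $\omega_t$ satisfies it. Period $t$ has three steps.

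1. The DM orders the $\tau$-quantile $q_t$ of the mixture $\bar F_t=\int F^\omega\,d\Pi_t$, whose density is $\bar f_t$.
2. The DM observes $D_t$ and forms the Bayes update $d\Pi_t^+=(f^\omega(D_t)/\bar f_t(D_t))\,d\Pi_t$.
3. The new belief $\Pi_{t+1}$ minimizes the relative entropy $\mathrm{KL}(\Pi\,\|\,\Pi_t^+)$ subject to the report of period $t$.

This is SOBME. As in Corollary 1 of Saghafian and Tomlin (2016), step 3 has the form
$$d\Pi_{t+1}=Z_t^{-1}e^{-g_t}\,d\Pi_t^+,\qquad g_t=\sum_j\lambda_j(v_j-c_j),\qquad \lambda_j\ge0,\qquad Z_t\le1.\tag{1}$$
The multipliers minimize $Z_t=\int e^{-g_t}d\Pi_t^+$, and strict feasibility ensures that a minimizer exists. A bound with a positive multiplier holds with equality under $\Pi_{t+1}$.

**Recovery.** Demand settles after period $n$, so that $\omega_t=\omega^*$ for $t>n$. Write $F^*$, $f^*$ and $q^*$ for the corresponding distribution, density and optimal order.

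**Condition 2 (Settled Research).** There is $r_0\in(0,1]$ such that every report issued after period $n$ is satisfied by all $\omega$ with $|\omega-\omega^*|\le r_0$.

This holds if all bounds are withdrawn. It also holds if one report that $\omega^*$ strictly satisfies stays in force. Let $U(q)$ be the expected one-period cost of ordering $q$ under $F^*$. The *cost of recovery* is
$$R(n,T)=\sum_{t=n+1}^{n+T}\mathbb E\,[U(q_t)-U(q^*)].$$
The cost of ambiguity studied by Saghafian and Tomlin is $R(0,T)/T$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed data of the instance, including the prior and the margins. They never depend on $n$, $T$ or the number of changes.

## 4. Recovery from Seasonal Research

### 4.1. Outline of the Mechanism

Fix one threshold $u$ and write $\psi_2(\omega)=\psi_2(\omega,u)$. Let $K$ be the convex hull of the points $(\psi_1(\omega),\psi_2(\omega))$. The *mean–tail frontier* is the convex function
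$$\varphi(x)=\min\{y:(x,y)\in K\}.$$

**Definition 2 (Seasonal Research).** Let $a<L$ be interior points of the domain of $\varphi$. Suppose that $\varphi(z+x)=\varphi(z)+\varphi'(z)x+O(x^2)$ at $z=a$ and $z=L$, and that $0<\varphi'(a)<\varphi'(L)$. Put
$$b=\varphi(a),\qquad \kappa=\frac{\varphi'(L)}{\varphi'(a)}>1.$$
A *cycle* is a fixed pattern of $P$ periods. It starts with one or more high periods, whose report is $\mathbb E(D)\ge L$. It ends with one or more low periods, whose report is $\Pr(D\ge u)\le b$. The demand indices $\omega_1,\dots,\omega_P$ repeat in every cycle.

A convex function has the required expansion at almost every point. Moreover, $\Omega$ contains members with $\psi_1>L$ and members with $\psi_2<b$. Using them in the high and low periods, respectively, makes every report correct with a positive margin. This is the case of interest, although Theorem 1 holds for any periodic demand. In particular, it does not matter whether a report describes the current period or the next one.

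Informally, the mechanism is as follows. The belief is the Bayes posterior reweighted by $\exp(\beta\psi_1-\gamma\psi_2)$, where $\beta$ and $\gamma$ are accumulated multipliers. When they are large, the belief sits where the frontier has slope $\beta/\gamma$. A high season can raise only $\beta$, and it stops at $\beta\approx\varphi'(L)\gamma$. A low season can raise only $\gamma$, and it stops at $\gamma\approx\beta/\varphi'(a)$.

After a full cycle the belief is back in the same place, but both multipliers are $\kappa$ times larger. Each observation contributes only a constant amount of log-likelihood on average, so moving the belief now takes $\kappa$ times as much data.

### 4.2. The Exact Rate

Let
$$\Delta(\omega)=\psi_2(\omega)-b-\varphi'(a)(\psi_1(\omega)-a)\ge0,\qquad \Omega_a=\{\omega:\Delta(\omega)=0\}.$$
Thus $\Omega_a$ consists of the members on the tangent to the frontier at $a$. It is nonempty and compact.

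**Condition 3 (Pooled Fit).** The function $\omega\mapsto\sum_{t=1}^P\mathrm{KL}(F^{\omega_t}\|F^\omega)$ has a unique minimizer $M$, and $a<\psi_1(M)<L$ and $\psi_2(M)=\varphi(\psi_1(M))$.

In words, the member that best fits the pooled seasonal data lies on the frontier between the two reports. Only part (ii) below needs this condition.

**Theorem 1 (Exponential Recovery).** *Run $m$ cycles of seasonal research, and let $n=mP$. Afterwards, either withdraw all bounds, or keep the low-season report in force and assume $\psi_2(\omega^*)<b$. Suppose that $q^*$ lies outside the closed interval spanned by $\{q^\omega:\omega\in\Omega_a\}$.*

*(i) For all sufficiently large $m$ and all $T\ge1$,*
$$c\min\{T,\kappa^m\}\le R(n,T)\le C\big(\min\{T,\kappa^m\}+\log(T+1)\big).$$

*(ii) If Condition 3 holds, there is $\varepsilon_0>0$ such that*
$$\lim_{z\downarrow0}\ \liminf_{m\to\infty}\ \Pr\big(|q_t-q^*|\ge\varepsilon_0\text{ for all }n<t\le n+z\kappa^m\big)=1.$$

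The base $\kappa$ does not depend on the prior, the season lengths or the cost parameters. Part (i) rules out any post-change guarantee of the form $R(n,T)\le\mathrm{poly}(n)\sqrt{T\log T}$, as one sees by taking $T=\lceil\kappa^m\rceil$. Part (ii) shows that, under Condition 3, the long delay is typical and does not come from rare demand paths.

The outline in §4.1 assumes that the multipliers already outweigh the data. The data also accumulate, however, and could keep pace with them. A main step of the proof shows that the multipliers escape with positive probability for every ambiguity set covered by the theorem, and almost surely under Condition 3.

### 4.3. The Effect of Combining Bounds

**Theorem 2 (One Kind of Bound).** *Suppose that all bounds issued through period $n$ concern the mean, or that all concern the tail at one threshold. Suppose that each of these reports has margin $\eta$ at some member of $\Omega$, and that Condition 2 holds. Then, however often demand has changed,*
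$$R(n,T)\le C\big(n+\log(T+1)\big).$$

Empty reports are allowed, so the theorem includes Bayes' rule. In the setting of Theorem 1, deleting all the mean bounds makes the cost $O(m+\log T)$, and so does deleting all the tail bounds.

Call an ambiguity set *strictly ordered* if, for any two members, one distribution function lies strictly below the other throughout $\mathcal D$.

**Corollary 1 (Dichotomy).** *Consider a strictly ordered ambiguity set with at least two members.*

*(i) If every member is a mixture of the two extreme members, the bound of Theorem 2 holds under Condition 2 for any combination of mean and tail reports, each with margin $\eta$ at some member.*

*(ii) Otherwise, there are a threshold $u$, correct seasonal research and a final distribution for which Theorem 1(i) holds, with all bounds withdrawn after period $n$.*

## 5. Newsvendor's Cost of Recovery: The Best Possible Guarantee

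We now allow arbitrary reports and demand paths. Say that the first $n$ periods form $k$ *regimes with margin $\eta$* if they split into $k$ intervals, on each of which all reports have margin $\eta$ at a common member of $\Omega$. This is so if demand changes $k-1$ times in those periods and every report has margin $\eta$ at the current distribution.

**Theorem 3 (Sharp Growth Factor).** *Let $0<\eta<1$.*

*(i) Suppose that the first $n$ periods form $k$ regimes with margin $\eta$ and that Condition 2 holds. For every $\rho>1/\eta$,*
$$R(n,T)\le C\big(n\rho^k+\log(T+1)\big).$$

*(ii) For every $\rho\in(1,1/\eta)$, there are a finite ambiguity set, a prior, a periodic demand sequence with correct reports of margin $\eta$, and a final distribution with the following property. If all bounds are withdrawn after period $n$, then*
$$R(n,T)\ge c\min\{T,\rho^n\}\qquad\text{for all }n,T\ge1.$$

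In (ii) we may take $k=n$, so (i) is false for every base below $1/\eta$. For a fixed number of regimes, SOBME has the same order of guarantee as Bayes' rule. As the number of changes grows, tighter research has a worse worst case.

## 6. An Example and a Remedy

### 6.1. Normal Demand

Let $F^\omega$ be normal with mean $\omega\in[10,20]$ and standard deviation 3, and let the prior be uniform. Take $u=20$. The tail is strictly convex in the mean, so $\varphi(x)=\Phi((x-20)/3)$, where $\Phi$ is the standard normal distribution function. With $a=14$ and $L=17$,
$$b=\Phi(-2)\approx0.023,\qquad\kappa=e^{3/2}\approx4.48.$$

Let the seasons have equal length, with true means 18 and 13. The pooled fit is $M=15.5$, so Condition 3 holds. After $m$ cycles, let the low season and its report continue indefinitely. Since $\Omega_a=\{14\}$ and $\omega^*=13$, both parts of Theorem 1 apply. No change in this example is hidden from the DM.

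The effect persists when both seasons come with full reports:

| Season | True mean | Reported mean interval | True $\Pr(D\ge20)$ | Reported tail bound |
|---|---|---|---|---|
| High | 18 | $[17,19]$ | 0.25 | 0.30 |
| Low | 13 | $[12,15]$ | 0.01 | $\Phi(-2)$ |

**Proposition 1 (Full Reports).** *With the reports in the table, $R(n,T)\ge c\min\{T,e^{3m/2}\}$ for all large $m$ and all $T$. If the tail bounds are deleted, $R(n,T)\le C(m+\log(T+1))$.*

### 6.2. Mixing with the Prior

The delay arises because the belief gives some distributions extremely small weight. The fixed-share step of Herbster and Warmuth (1998) prevents this.

**Proposition 2 (Fixed Share).** *In step 3, project $\frac{t}{t+1}\Pi_t^++\frac1{t+1}\Pi_1$ in place of $\Pi_t^+$. Under Condition 2, whatever the first $n$ demand distributions and reports were,*
$$R(n,T)\le C\log(n+T+1).$$

The modified belief still obeys every current report, because mixing comes before the projection.

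## 7. Conclusion

Fast learning under stationary demand does not give SOBME fast recovery. With one kind of bound, it keeps the linear guarantee of Bayes' rule. When mean and tail bounds alternate, each can amplify the multiplier left by the other, although both are correct. We found the resulting rate for two-season research and the sharp growth factor for general research with a margin. A firm that revises both kinds of bounds over time should include a step such as the one in §6.2.

## Appendix. Proofs

### A.1. Preliminaries

Fix $\omega^\circ\in\Omega$ and define
$$\ell_t(\omega)=\sum_{s\le t}\log\frac{f^\omega(D_s)}{f^{\omega^\circ}(D_s)},\qquad A_t=t+\operatorname{diam}(\Omega)\sum_{s\le t}\Lambda(D_s),\qquad H_t=\max_\omega\log\frac{d\Pi_1}{d\Pi_{t+1}}(\omega).$$
Condition 1 gives
$$\max\ell_t-\min\ell_t\le A_t,\qquad\Big|\log\frac{f^\omega(D_t)}{\bar f_t(D_t)}\Big|\le A_t-A_{t-1},\qquad\mathbb EA_t\le Ct.\tag{2}$$
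The density $d\Pi_{t+1}/d\Pi_1$ is at least one somewhere. Hence $H_t$ is at most the range of its logarithm.

The total variation distance between two members satisfies
$$\int f^\omega\,(1-f^{\omega'}/f^\omega)^+\le\mathbb E_\omega|\log(f^\omega/f^{\omega'})|\le C|\omega-\omega'|.$$
So tails are Lipschitz in $\omega$, and $q^\omega$ is continuous. Every order lies in the compact interval $[\min q^\omega,\max q^\omega]\subset\mathcal D$, on which $f^*$ is bounded above and away from zero.

We have $U(q)-U(q^*)=(p+h)\int_{q^*}^q(F^*(x)-\tau)\,dx$ and $\bar F_t(q_t)=\tau$. With Pinsker's inequality, this gives
$$c(q_t-q^*)^2\le U(q_t)-U(q^*)\le C|F^*(q_t)-\bar F_t(q_t)|^2\le C\min\{1,\mathrm{KL}(F^*\|\bar F_t)\}.\tag{3}$$

**Lemma 1 (Cost of a Belief).** *Under Condition 2, $R(n,T)\le C\min\{T,\ \mathbb EH_n+\log(T+1)\}$.*

*Proof.* The bound $CT$ follows from (3). Let $\nu$ be $\Pi_1$ conditioned on the ball of radius $r_0/T$ around $\omega^*$. Then $\mathrm{KL}(\nu\|\Pi_1)\le C\log(T+1)$. By Bayes' rule,
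$$\log\frac{f^*(D_t)}{\bar f_t(D_t)}=\mathrm{KL}(\nu\|\Pi_t)-\mathrm{KL}(\nu\|\Pi_t^+)+\int\log\frac{f^*(D_t)}{f^\omega(D_t)}\,d\nu.\tag{4}$$
For $t>n$, the last term has mean at most $C/T$. Also $g_t\le0$ on the support of $\nu$, so (1) gives $\mathrm{KL}(\nu\|\Pi_{t+1})\le\mathrm{KL}(\nu\|\Pi_t^+)$. Summing (4) and taking expectations,
$$\sum_{t=n+1}^{n+T}\mathbb E\,\mathrm{KL}(F^*\|\bar F_t)\le\mathbb E\,\mathrm{KL}(\nu\|\Pi_{n+1})+C\le\mathbb EH_n+C\log(T+1).$$
Now apply (3). ∎

**Lemma 2 (Near Maximization).** *Let $d\Pi\propto e^{\ell_t+w}d\Pi_1$, where $w$ is Lipschitz. For $0<r\le1$,*
$$\max w-\int w\,d\Pi\le A_t+r\operatorname{Lip}(w)+C\big(1+\log(1/r)\big).$$

*Proof.* Since $\mathrm{KL}(\Pi\|\Pi_1)\ge0$, we have $\int(\ell_t+w)\,d\Pi\ge\log\int e^{\ell_t+w}d\Pi_1$. Restrict the last integral to a ball of radius $r$ around a maximizer of $w$. Then use (2) and the lower bound on the prior mass of the ball. ∎

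### A.2. Proof of Theorem 1

Write $s_a=\varphi'(a)$ and $s_L=\varphi'(L)$. By (1),
$$d\Pi_{t+1}\propto\exp(\ell_t+\beta_t\psi_1-\gamma_t\psi_2)\,d\Pi_1,$$
where $\beta_t$ and $\gamma_t$ start at zero and are nondecreasing. Let $(x_t,y_t)=\int(\psi_1,\psi_2)\,d\Pi_{t+1}\in K$. We use three facts.

- In a high period, $x_t\ge L$. Only $\beta$ can rise, and if it does, $x_t=L$.
- In a low period, $y_t\le b$. This forces $x_t\le a$, because $y_t\ge b+s_a(x_t-a)$. Only $\gamma$ can rise, and if it does, $y_t=b$.
- After period $n$, $\beta$ is constant, and any rise of $\gamma$ occurs as in a low period.

For $\theta\in(0,1]$, put
$$e_t=\theta(\beta_t+\gamma_t)+\theta^{-2}A_t,$$
which is nondecreasing in $t$. Apply Lemma 2 to $w=\beta_t\psi_1-\gamma_t\psi_2$ with $r=\theta^2$. Since $A_t\ge1$ and $(x,\varphi(x))\in K$, we obtain
$$\beta_t(x-x_t)-\gamma_t(\varphi(x)-y_t)\le C\theta e_t\quad\text{for every }x\text{ in the domain of }\varphi.\tag{5}$$
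The constants in (5)–(7) do not depend on $\theta$ or on the realized demands.

**Lemma 3 (Slope Matching).** *There is $\theta_0>0$ such that, for all $\theta\in(0,\theta_0]$,*
$$|\beta_t-s_L\gamma_t|\le Ce_t\ \text{ in high periods},\qquad|\beta_t-s_a\gamma_t|\le Ce_t\ \text{ in low periods and for }t>n.\tag{6}$$

*Proof.* Let $z\in\{a,L\}$. Convexity gives $y_t\ge\varphi(z)+s_z(x_t-z)$. For small $\theta$, the assumed expansion gives $\varphi(z\pm\theta)\le\varphi(z)\pm s_z\theta+C\theta^2$. Substituting both into (5),
$$(z\pm\theta-x_t)(\beta_t-s_z\gamma_t)\le C\theta e_t.$$
We use this in three ways.

1. In a high period, $L-\theta-x_t\le-\theta$, so $s_L\gamma_t-\beta_t\le Ce_t$.
2. In a low period, $a+\theta-x_t\ge\theta$, so $\beta_t-s_a\gamma_t\le Ce_t$.
3. When $\beta$ rises, $L+\theta-x_t=\theta$, so $\beta_t-s_L\gamma_t\le Ce_t$.

When $\gamma$ rises, $y_t=\varphi(a)$ and $x_t\le a$. Then (5) with $x=a-\theta$ gives a fourth inequality, $s_a\gamma_t-\beta_t\le Ce_t$.

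The third inequality is trivial until $\beta$ first rises. It persists while $\beta$ is constant, because $\gamma_t$ and $e_t$ do not decrease. Hence it holds in every period. The same argument applies to the fourth inequality, and it extends the second from period $n$ to all $t>n$. ∎

For the next two lemmas, let the cycles continue forever, and put $G_m=\gamma_{mP}$. The strong law gives $A_t=O(t)$ almost surely.

Consider cycle $m+1$, and write $\beta$ and $e$ for the values at its end. Applying (6) to its last high period and its last low period gives
$$|\beta-s_LG_m|\le Ce,\qquad|\beta-s_aG_{m+1}|\le Ce.$$
Thus $\beta+G_{m+1}\le C(G_m+e)$. After decreasing $\theta_0$, the definition of $e$ yields $e\le C(\theta G_m+\theta^{-2}A_{(m+1)P})$. Therefore
$$|G_{m+1}-\kappa G_m|\le C\big(\theta G_m+\theta^{-2}A_{(m+1)P}\big)\qquad(0<\theta\le\theta_0).\tag{7}$$
Similarly, (6) with a fixed small $\theta$ gives
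$$\beta_{mP}\le C(G_m+A_{mP}).\tag{8}$$

Fixing $\theta$ small in (7) gives constants $\kappa_1>1$ and $C_1$ such that $G_{m+1}\ge\kappa_1G_m-C_1A_{(m+1)P}$. Say that the multipliers *escape* if, for some $m$,
$$G_m>C_1\sum_{i\ge1}\kappa_1^{-i}A_{(m+i)P}.\tag{9}$$

**Lemma 4 (Growth).** *The sequence $W_m=G_m/\kappa^m$ converges almost surely to a finite limit $W$, and $\mathbb E\sup_mW_m<\infty$. Almost surely, escape implies $W>0$.*

*Proof.* Take $\theta=\theta_0(m+1)^{-2}$ in (7):
$$|W_{m+1}-W_m|\le C(m+1)^{-2}W_m+C(m+1)^4\kappa^{-m}A_{(m+1)P}.\tag{10}$$
Let $Y$ be the sum over $m$ of the last term. By (2), $\mathbb EY<\infty$. Since $W_0=0$ and $\prod_m(1+C(m+1)^{-2})<\infty$, we get $\sup_mW_m\le CY$. The increments in (10) are then summable, which proves convergence.

If (9) holds, iterating the lower recursion shows that $G_m$ is eventually at least a positive multiple of $\kappa_1^m$. Divide (10) by $W_m$. The ratios $|W_{m+1}/W_m-1|$ are summable over large $m$, so the limit is positive. ∎

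**Lemma 5 (Escape).** *We have $\Pr(W>0)>0$. Under Condition 3, $\Pr(W>0)=1$.*

*Proof.* First assume Condition 3. The functions $\ell_t/t$ almost surely have bounded Lipschitz constants. By the strong law on a countable dense set, they converge uniformly to
$$\bar\ell(\omega)=\text{constant}-\frac1P\sum_{t=1}^P\mathrm{KL}(F^{\omega_t}\|F^\omega).$$
This is the usual limit for a misspecified likelihood (compare Berk 1966).

Fix a path on which this convergence holds and $A_t=O(t)$. Suppose that $G_m=O(m)$ on this path. Then $\beta_{mP}=O(m)$ by (8), and $G_m-G_{m-1}$ is bounded along a subsequence. Pass to a further subsequence along which $(\beta_{mP},G_m)/(mP)$ converges to some $(\hat\beta,\hat\gamma)$, and put
$$V=\bar\ell+\hat\beta\psi_1-\hat\gamma\psi_2.$$

Consider the beliefs at the ends of the high and low seasons of cycle $m$. Along the subsequence, both have densities proportional to $\exp(mP(V+o(1)))$, uniformly on $\Omega$. The prior has full support, so both concentrate on the maximizers of $V$. The first has mean at least $L$, and the second has mean at most $a$. Hence $V$ has maximizers $\omega'$ and $\omega''$ with
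$$\psi_1(\omega'')\le a<\psi_1(M)<L\le\psi_1(\omega').$$

Choose $\alpha\in(0,1)$ with $\psi_1(M)=\alpha\psi_1(\omega')+(1-\alpha)\psi_1(\omega'')$. Because $M$ is on the frontier,
$$\psi_2(M)\le\alpha\psi_2(\omega')+(1-\alpha)\psi_2(\omega'').$$
Since $\hat\gamma\ge0$ and $M$ is the unique maximizer of $\bar\ell$, it follows that
$$V(M)>\alpha V(\omega')+(1-\alpha)V(\omega'')=\max V,$$
a contradiction. So $G_m/m$ is almost surely unbounded. The right side of (9) is $O(m)$, and therefore the multipliers escape almost surely.

Now drop Condition 3. Choose $s\in(s_a,s_L)$, and let $M$ maximize $s\psi_1-\psi_2$ over $\Omega$. Its point in $K$ lies on the frontier, where $s$ is a subgradient of $\varphi$. Hence $a<\psi_1(M)<L$.

Keep the reports unchanged, and let $Q$ be the law under which every demand is drawn from $F^M$. Condition 3 holds under $Q$. So, $Q$-almost surely, $G_m/m$ is unbounded and $A_{mP}=O(m)$. For any constant $B$, there is therefore a fixed $m$ such that the event
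$$E=\{G_m>B(A_{mP}+1)\}$$
has positive $Q$-probability. This event depends only on the first $mP$ demands. Their joint density is positive on $\mathcal D^{mP}$ under both laws, so $E$ also has positive probability under the true law.

Under the true law, the sum in (9) equals $A_{mP}/(\kappa_1-1)+Y'$. Here $Y'\ge0$ is independent of the first $mP$ demands, and $\mathbb EY'\le C_2$ for a constant $C_2$ that does not depend on $m$. Take
$$B=C_1\max\{1/(\kappa_1-1),\,2C_2\}.$$
Then (9) holds on $E\cap\{Y'\le2C_2\}$, which has probability at least $\Pr(E)/2>0$. Lemma 4 finishes the proof. ∎

We return to the process that settles after period $n=mP$. For $t>n$, $A_t$ now includes the demands drawn from $F^*$.

**Lemma 6 (Frozen Belief).** *For every $\varepsilon>0$,*
$$\lim_{z\downarrow0}\ \liminf_{m\to\infty}\ \Pr\Big(\int\Delta\,d\Pi_{t+1}\le\varepsilon\ \text{ for all }n\le t\le n+z\kappa^m\Big)\ge\Pr(W>0).$$

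*Proof.* At $x=a$, the left side of (5) equals
$$\gamma_t\int\Delta\,d\Pi_{t+1}+(\beta_t-s_a\gamma_t)(a-x_t).$$
For $t\ge n$, (6) therefore gives $\gamma_t\int\Delta\,d\Pi_{t+1}\le Ce_t$. For small $\theta$, (6) also gives $e_t\le C(\theta\gamma_t+\theta^{-2}A_t)$. Since $\gamma_t\ge G_m$, whenever $G_m>0$ we have
$$\int\Delta\,d\Pi_{t+1}\le C\big(\theta+\theta^{-2}A_t/G_m\big).$$
Choose $\theta$ small and then $c_1>0$ small. The right side is then at most $\varepsilon$ whenever $A_t\le c_1G_m$.

Let $t_1=n+\lfloor z\kappa^m\rfloor$. For any $w>0$, Markov's inequality gives
$$\Pr(A_{t_1}\le c_1G_m)\ge\Pr(W_m>w)-\frac{Ct_1}{c_1w\kappa^m}.$$
The lower limit of the right side is at least $\Pr(W>w)-Cz/(c_1w)$. Let $z\downarrow0$ and then $w\downarrow0$. ∎

*Completion of the proof.* Condition 2 holds under either option in the theorem. By (8) and Lemma 4,
$$\mathbb EH_n\le C\,\mathbb E(A_n+\beta_n+\gamma_n)\le C\kappa^m.$$
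Lemma 1 gives the upper bound in (i).

For the lower bounds, suppose that $q^*<q^\omega$ for all $\omega\in\Omega_a$; the other case is symmetric. By compactness, there are $\varepsilon_0,\varepsilon_1,\zeta>0$ such that
$$F^\omega(q^*+\varepsilon_0)\le\tau-2\zeta\quad\text{whenever }\Delta(\omega)\le\varepsilon_1.$$
If $\int\Delta\,d\Pi_{t+1}\le\zeta\varepsilon_1$, the set $\{\Delta>\varepsilon_1\}$ has weight at most $\zeta$. Then $\bar F_{t+1}(q^*+\varepsilon_0)<\tau$, so $q_{t+1}>q^*+\varepsilon_0$.

Part (ii) now follows from Lemmas 5 and 6. Without Condition 3, the same lemmas give a fixed $z>0$ with the following property. For all large $m$, with probability at least $\Pr(W>0)/2$, the first $\lfloor z\kappa^m\rfloor+1$ orders after period $n$ all miss $q^*$ by at least $\varepsilon_0$. By (3), each has excess cost at least $c\varepsilon_0^2$. This proves the lower bound in (i). ∎

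### A.3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $v$ be the single statistic being bounded, scaled so that $\max v-\min v=1$. For $t\le n$, we have $d\Pi_{t+1}\propto e^{\ell_t+\beta_tv}d\Pi_1$ for a real number $\beta_t$.

Suppose that $\beta$ rises to a positive value in period $t$. A lower bound on $v$ then holds with equality, so the margin gives $\int v\,d\Pi_{t+1}\le\max v-\eta$. Apply Lemma 2 with a fixed $r$ such that $r\operatorname{Lip}(v)\le\eta/2$. This yields
$$\eta\beta_t\le A_t+\eta\beta_t/2+C,$$
so $\beta_t\le CA_t$. Since $A_t$ is nondecreasing, the same bound holds for every $t\le n$. By symmetry, $-\beta_t\le CA_t$. Hence $H_n\le CA_n$, and Lemma 1 applies. ∎

*Proof of Corollary 1.* Let $\omega_-$ and $\omega_+$ be the members with the smallest and largest means. In case (i), every nonconstant tail is an increasing affine function of the mean. Each tail bound is thus a mean bound with the same margin, and Theorem 2 applies.

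In case (ii), some member differs from the mixture of $F^{\omega_-}$ and $F^{\omega_+}$ that has the same mean. The difference of their tail functions is continuous, is not identically zero, and integrates to zero. So the member has the smaller tail at some $u\in\mathcal D$.

For this $u$, the frontier $\varphi$ is continuous and dips below the chord joining its endpoints. It is therefore not affine. Strict ordering gives $\varphi(x)>\varphi(\psi_1(\omega_-))$ for $x>\psi_1(\omega_-)$, so $\varphi'>0$ at every interior point where it exists. We can thus choose $a<L$ as in Definition 2.

Use demand $\omega_+$ in high periods and $\omega_-$ in low periods, so that all reports are correct. Since $\varphi'(a)<\varphi'(L)$, every member of $\Omega_a$ has mean below $L$. By strict ordering, its optimal order is below $q^{\omega_+}$. Theorem 1 applies with $\omega^*=\omega_+$. ∎

### A.4. Proof of Theorem 3

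*Part (i).* Put $\eta'=1/\rho<\eta$, and scale every statistic to have range one. Consider a regime consisting of periods $t_0+1,\dots,t_1$, whose reports have margin $\eta$ at $\omega_0$. Let $g$ be the sum of its functions $g_t$, and let $\lambda$ be the sum of all its multipliers. Put $X=H_{t_0}+A_{t_1}-A_{t_0}$. By (1) and (2),
$$\frac{d\Pi_{t_1+1}}{d\Pi_1}\ge e^{-X-g}.\tag{11}$$

There are finitely many statistics, and all are Lipschitz. Hence $g\le-\eta'\lambda$ on a ball of fixed radius around $\omega_0$. Integrating (11) over this ball gives $\eta'\lambda\le X+C$.

The margin also gives $g\le(1-\eta')\lambda$ on all of $\Omega$. Using (11) again,
$$H_{t_1}\le X+(1-\eta')\lambda\le\rho(X+C).$$
Iterating over the $k$ regimes from $H_0=0$ gives $H_n\le\rho^k(A_n+Ck)$. Since $k\le n$, Lemma 1 gives the result.

*Part (ii).* Choose $\eta_1\in(\eta,1/\rho)$, and put $\alpha=(1-\eta_1)/\eta_1$. Then $\alpha>\rho-1$, so for some integer $N\ge2$ and some $\zeta>0$,
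$$\alpha\sum_{i=1}^{N-1}\rho^{-i}=1+\zeta.\tag{12}$$

*The instance.* Let $\Omega=\{0,1,\dots,N,*\}$. For $j=1,\dots,N$, define $v_j(j)=0$, $v_j(0)=\eta_1$, and $v_j=1$ at all other indices.

Take smooth functions $\chi_1,\dots,\chi_N,\chi_*$ with disjoint compact supports in $(0,1)$. Require that $\chi_j(u_j)=1$ at some point $u_j$, and that $\chi_*=1$ near $\tau$. On $(0,1)$, set
$$F^\omega(x)=x-\varepsilon\sum_{j=1}^Nv_j(\omega)\chi_j(x)-\varepsilon\,\mathbf 1\{\omega=*\}\chi_*(x).$$
For small $\varepsilon>0$, all densities lie in $[1/2,3/2]$, and the order under a belief $\Pi$ is $\tau+\varepsilon\Pi(*)$.

In period $t$, let $j\in\{1,\dots,N\}$ satisfy $j\equiv t\pmod N$. Draw demand from $F^j$, and report
$$\Pr(D\ge u_j)\le1-u_j+\varepsilon\eta.$$
This bound is equivalent to $\int v_j\,d\Pi\le\eta$, and it has margin $\eta$ at $j$.

*The dynamics.* Call $\log(\Pi(0)/\Pi(\omega))$ the *depth* of $\omega$. A Bayes step changes each depth by at most 2. By (1), the projection in period $t$ lowers the depth of $j$ by some $\sigma_t\ge0$. It raises the depth of every index other than $0$ and $j$ by $\alpha\sigma_t$.

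Let
$$C_0=\max\{-\log(1-\eta/\eta_1),\ \log((N+1)/\eta)\}.$$
Choose $B$ so large that $\zeta B\ge2C_0+2N$ and $\alpha B\ge C_0+2N$. Define $\sigma_s=B\rho^s$ for $s\le0$. Choose the prior so that $*$ has depth 0 and each $j\ge1$ has depth $\alpha\sum_{s=j-N+1}^0\sigma_s$.

We prove by induction on $t\ge1$ that $\sigma_t\ge B\rho^t$, and that the current index $j$ ends period $t$ with depth at least $-C_0$.

By the induction hypothesis and the choice of prior, the depth of $j$ just before the projection is at least
$$\alpha(\sigma_{t-1}+\dots+\sigma_{t-N+1})-C_0-2N.$$
After the projection, $\eta\ge\eta_1(1-\Pi(j))$, so the depth of $j$ is at most $C_0$. By (12),
$$\sigma_t\ge(1+\zeta)B\rho^t-2C_0-2N\ge B\rho^t.$$

Every other index in $\{1,\dots,N\}$ now has depth at least $\alpha\sigma_t-C_0-2N\ge0$. The index $*$ has depth at least $\sum_{s=1}^t(\alpha\sigma_s-2)\ge2\rho^t$, because $\alpha B\ge4$. Since $\sigma_t>0$, the report holds with equality, and so
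$$\eta=\int v_j\,d\Pi\le(N+1)\Pi(0).$$
The depth of $j$ is therefore at least $\log\Pi(0)\ge-C_0$. This completes the induction.

*The cost.* After period $n$, withdraw all bounds and let $\omega^*=*$. Its depth starts at $2\rho^n$ or more and falls by at most 2 per period. Hence $\Pi(*)\le1/2$ for at least $\rho^n$ periods. In each of them, the order is at least $\varepsilon/2$ below $q^*=\tau+\varepsilon$. Now apply (3). ∎

### A.5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The second assertion follows from Theorem 2. For the first, we show that the additional bounds eventually stop binding.

Tail multipliers are nonnegative and $\psi_2$ is convex. So, with either the full reports or those of Definition 2, the log-density of $\Pi_{t+1}$ has second derivative at most $-t/9$. A density on an interval whose logarithm has second derivative at most $-J<0$ has variance at most $1/J$ (Brascamp and Lieb 1976). Thus $\Pi_{t+1}$ has variance at most $9/t$.

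To control a Bayes step, raise the new likelihood to a power that runs from 0 to 1. The derivative of the mean along this path is the covariance of $\omega$ with $\log f^\omega(D_t)$. The variance stays at most $9/(t-1)$, and the log-likelihood has Lipschitz constant at most $(|D_t|+20)/9$. The step therefore moves the mean by at most $(|D_t|+20)/(t-1)$.

Define a *reduced process* that uses the full reports for $m_0$ cycles and the reports of Definition 2 afterwards. Let $E_1$ be the event that the seasonal demands satisfy $|D_t|\le\sqrt t$ for all $t>m_0P$. For large $m_0$, $\Pr(E_1)\ge3/4$. In the next paragraph, $o(1)$ tends to zero as $m_0\to\infty$, uniformly over the later seasonal periods.

On $E_1$, each Bayes step moves the mean by $o(1)$. Also, the tail probability of each belief is within $o(1)$ of $\varphi$ at its mean. The first projection of a high season sets the mean to 17. The first projection of a low season sets the tail probability to $b$, and hence the mean to $14+o(1)$. Later projections within a season do the same or do nothing. The mean is therefore $17+o(1)$ after every high period and $14+o(1)$ after every low period.

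Since $\varphi(17)<0.30$, these beliefs satisfy the full reports when $m_0$ is large. A minimizer over a larger set that lies in a smaller set also minimizes over the smaller set. Hence the full and reduced processes agree through period $n$ on $E_1$.

Fix such an $m_0$ and condition on the first $m_0$ cycles. The resulting belief has a continuous positive density, so it can serve as the prior in Lemmas 5 and 6. Condition 3 holds. Apply these lemmas conditionally, and then use Fatou's lemma and monotone convergence. For any $\varepsilon>0$, we obtain $z>0$ such that, for all large $m$, the reduced process satisfies
$$\int\Delta\,d\Pi_{t+1}\le\varepsilon\qquad\text{for all }n\le t\le n+z\kappa^m$$
with probability at least $3/4$.

Since $\Omega_a=\{14\}$, a small enough $\varepsilon$ forces the mean into $[12,15]$ and keeps the order a fixed distance from $q^*$. With probability at least $1/2$, the two processes therefore agree throughout this window, and each order in it has excess cost bounded away from zero. ∎

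*Proof of Proposition 2.* Take $\nu$ as in Lemma 1. For $t>n$, projecting does not increase $\mathrm{KL}(\nu\|\cdot)$. Bounding the mixture below by each of its two components gives
$$\mathrm{KL}(\nu\|\Pi_{n+2})\le\mathrm{KL}(\nu\|\Pi_1)+\log(n+2),\qquad\mathrm{KL}(\nu\|\Pi_{t+1})\le\mathrm{KL}(\nu\|\Pi_t^+)+\log\frac{t+1}{t}.$$
Sum (4) from $n+2$ to $n+T$, take expectations and use (3). These periods cost at most $C\log(n+T+1)$ in total. Period $n+1$ costs at most $C$. ∎
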